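# Partitioning Orders from Representative Items

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online shopping service must divide its orders among $k$ pickers without splitting any order, and wants the total walking distance to be small. Gollapudi, Kumar, Panigrahi, and Panigrahy gave a 4-approximation that uses every item of every order. They also showed that a natural algorithm that shrinks each order to one point loses a factor $\Omega(k)$. We determine how well any method based on representatives can do. Suppose each order is separately summarized by its size, at most $s\ge2$ of its own items, and $s$ extra bits, and the partition is computed from these summaries. In general metrics, the best achievable approximation factor is

$$\Theta\Big(1+\frac{\log k}{\log s+\log\log k}\Big).$$

The lower bound uses no complexity assumption and allows shared randomness. Its instances have polynomially many items, in a store with exponentially many locations. For deterministic summaries that depend only on an order's contents, it holds already for a store of at most $k$ points in the plane.

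**KEYWORDS:** Order partitioning; Vehicle routing; Coresets; Lower bounds

## 1 INTRODUCTION

When a batch of online orders reaches a store, it is shared out among pickers, who walk the aisles and collect the items. Each order must stay with one picker. The quality of the partition therefore depends on how whole orders overlap: if several pickers are sent to the same shelves, the service pays for the same walk several times.

A tempting simplification is to describe each order by a few representative items and to partition these short descriptions. The description can be prepared when the order is placed, before the rest of the batch is known. Gollapudi et al. [7], who formulated the partitioning problem, examined one algorithm of this kind. It tours each order separately, contracts each tour to a point, and then partitions the points. They showed that this can cost $\Omega(k)$ times the optimum, and gave a 4-approximation that works with the full orders.

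Their example concerns a single algorithm. One could hope to recover a constant factor by keeping a few more items, choosing them more cleverly, and planning the actual routes only after the partition is fixed.

**Our work.** We show that this hope fails, and we find the exact trade-off up to constant factors. Suppose each order is separately summarized by its size, at most $s$ of its own items, and $s$ bits. For $k,s\ge 2$, put

$$\Lambda(k,s)=1+\frac{\log k}{\log(s\log k)},$$

where logarithms are to base 2.

Our main result is that, in a suitable store with $2^{\mathrm{poly}(k)}$ locations, every such method loses a factor $\Omega(\Lambda)$ in total tour length (Theorem 5.1). The method may use unlimited computation, and may coordinate the summaries through shared randomness, as min-hashing does. If each summary is a deterministic function of the order's contents, the same bound holds in a planar store with at most $k$ locations (Theorem 5.2). A deterministic polynomial-time algorithm matches these bounds in every metric (Theorem 4.1).

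Thus two items per order give a factor $\Theta(\log k/\log\log k)$, and polylogarithmically many items give nothing better in the worst case. For every sufficiently large constant $\alpha$, the number of items per order needed for factor $\alpha$ is $k^{\Theta(1/\alpha)}$ as $k\to\infty$.

## 2 RELATED WORK

The closest work is [7]. We use its problem formulation, and our algorithm calls its 4-approximation. We know of no earlier bound for this problem that covers all ways of choosing representatives.

Summarizing each part of an input by a small subset is the idea behind composable coresets [9]. In our problem the parts are also the objects being assigned, and the pickers still pay for the discarded items. Czumaj et al. [6] estimate the cost of a Steiner forest in the plane from randomized linear sketches of the terminal sets. Their sketches rely on planar geometry, and we claim no planar lower bound for randomized summaries. Lower bounds of order $\log n/\log\log n$ are known for online and universal Steiner trees in the plane [1, 10]. We borrow from that area the device of giving many scales the same total cost.

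Our main lower bound draws on work on counting distinct elements. Raskhodnikova et al. [12] used distributions with matching moments to prove sampling lower bounds. Chen et al. [5] combined moment matching with added noise in distributed models, and our hybrid argument follows the same idea. The distributions we use come from Špalek's dual polynomial for OR [13], in the form refined by Bun and Thaler [3]. Bogdanov et al. [2] read such polynomials as pairs of locally indistinguishable distributions. Near-duplicates are a known obstacle to hashing [4], and noise operators are a standard tool for limiting hash functions [11]. We combine these tools to hide the overlap between orders at all scales of a store at once.

## 3 PRELIMINARIES

### 3.1 Background and problem formulation

A *store* is a finite metric space $(X,d)$, whose points are *locations*. An *order* is a nonempty finite multiset of locations, whose elements are *items*. Let $\tau(V)$ be the length of a shortest closed tour through $V$.

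An instance of the *balanced traveling $k$-salesperson* ($k$-BTSP) problem consists of a list of orders $(V_c)_{c\in C}$ and integers $k,\ell\ge1$. A partition $\mathcal P$ of $C$ is feasible if it has at most $k$ parts, each containing at least $\ell$ items. We assume that one exists. Its cost is

$$\mathrm{cost}(\mathcal P)=\sum_{Q\in\mathcal P}\tau\Big(\bigcup_{c\in Q}V_c\Big),$$

and OPT is the minimum cost of a feasible partition. Theorem 4.1 of [7] gives a polynomial-time algorithm that finds a feasible partition, together with tours of total length at most $4\,\mathrm{OPT}$.

### 3.2 A general framework for representatives

An *$s$-summary* of an order consists of the locations of at most $s$ of its items, a string of $s$ bits, and the number of items in the order. An *$s$-scheme* has two components. A *summary rule* maps each order to an $s$-summary. A *dispatcher* maps the list of summaries to a feasible partition. Both know the store, $k$, and $\ell$, and neither is limited in running time.

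In a *deterministic* scheme, the summary is a function of the multiset $V_c$ alone, and the dispatcher is deterministic. In a *randomized* scheme, both components may use a shared random string, and the summary may also depend on the index $c$.

A scheme has *loss* at most $\alpha$ if its partition costs at most $\alpha\cdot\mathrm{OPT}$ on every instance. A randomized scheme need only achieve this with probability $2/3$. Each picker is charged for an optimal route through all assigned items, so the loss measures only the quality of the partition.

## 4 AN ALGORITHM

We begin with the upper bound, which suggests the shape of the hard instances.

**The summary rule.** We use farthest-first traversal [8]. Start with one location of $V_c$. Repeatedly add the location of $V_c$ farthest from those already chosen, until $s$ locations are chosen or none remains. Break all ties by a fixed ordering of $X$. Call the resulting set $R_c$. The extra bits are not used.

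**The dispatcher.** Let $\gamma=1$ if $s\ge\log k$, and $\gamma=\lceil\sqrt{\log k}\,\rceil$ otherwise. Let $J=\lceil\log k/\log(\gamma s)\rceil$.

(i) Replace each $V_c$ by $|V_c|$ items placed on $R_c$, using every location of $R_c$. Run the algorithm of [7] on this instance. Call its parts *groups*, let $w_i$ be the length of the tour of group $i$, and put $W=\sum_iw_i$.

(ii) The *class* of group $i$ is the largest $j\in\{0,\dots,J\}$ with $w_i\le W/(\gamma s)^j$. Put $\delta_j=W/(s(\gamma s)^j)$.

(iii) Join two groups of the same class $j$ if they have representatives within distance $4\delta_j$ of each other. Merge each connected component into one part.

Merging preserves feasibility. In Section 6.1 we prove the following.

**THEOREM 4.1.** *For all $k,s\ge2$, every $\ell$, and every store, this deterministic $s$-scheme runs in polynomial time and has loss $O(\Lambda(k,s))$.*

## 5 HARD INSTANCES

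This section describes the constructions behind the following theorems. They are analyzed in Sections 6.2 and 6.3.

**THEOREM 5.1.** *For all $k,s\ge2$, there is a store with $2^{\mathrm{poly}(k)}$ locations on which every randomized $s$-scheme has loss $\Omega(\Lambda(k,s))$. This holds even for $\ell=1$ and instances with $\mathrm{poly}(k)$ items in total.*

**THEOREM 5.2.** *For all $k,s\ge2$, there is a store of at most $k$ points in the Euclidean plane on which every deterministic $s$-scheme has loss $\Omega(\Lambda(k,s))$. This holds even for $\ell=1$ and orders of $16s^2$ items.*

Both constructions use a complete $D$-ary tree of depth $h\ge2$. Write $|u|$ for the depth of a node $u$. A node *splits* a set $Y$ of leaves if its subtree contains some, but not all, of $Y$. Define

$$\varphi(Y)=\sum_{u\text{ splits }Y}D^{-|u|}.$$

The root splits nothing and each other depth contributes at most 1, so $\varphi(Y)\le h$.

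Orders are attached to internal nodes. In a *light* instance, the orders at a node cover little of its subtree, and a good partition must mostly keep different depths apart. In a *heavy* instance they cover much of the subtree, and keeping the depths apart costs a factor $\Omega(h)$. The summaries will not reveal which case holds.

**Choice of depth.** Each construction has $D\le(2sh)^a$ for an absolute constant $a\ge1$, and forces loss $\Omega(h)$ whenever $k\ge D^h$. Take

$$h=\Big\lfloor\frac{\log k}{2a\log(s\log k)}\Big\rfloor .$$

If $h\ge2$, then $2sh\le(s\log k)^2$, so $D^h\le k$, and $h=\Omega(\Lambda)$. Otherwise $\Lambda=O(1)$, and both theorems hold trivially on a two-point store. Note that $k\ge D^h$ allows one picker for each internal node.

### 5.1 Instances for randomized schemes

Set

$$B=400h^3,\qquad t=8h,\qquad m=Bt^2,\qquad \eta=\frac1{mB},\qquad D=(2sm)^{12},\qquad n=2hmBD^h .$$

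Let $q=2^{O(D)}$ be a prime, chosen large enough for Lemma 6.5.

**The store.** Let $M$ be the set of $n\times n$ matrices over $\mathbb F_q$. The store is $X=M^h$, with the metric

$$d(x,x')=\sum_{i=1}^hD^{-i}\,\frac{\operatorname{rank}(x_i-x_i')}{n}.$$

It has $q^{hn^2}=2^{\mathrm{poly}(k)}$ locations.

A *labeling* $y$ assigns a matrix $y_u\in M$ to each non-root node $u$. It places the leaf with root-to-leaf path $u_0,u_1,\dots,u_h$ at the location $(y_{u_1},\dots,y_{u_h})$. A *noise labeling* $\xi$ has $\xi_u=a_ub_u^{\mathsf T}$, where all $a_u,b_u\in\mathbb F_q^n$ are independent and uniform.

**Two distributions.** Lemma 6.3 supplies distributions $\mu_0,\mu_1$ on subsets $A\subseteq[m]$ such that

$$\mu_0(A\ne\emptyset)\le 7/B,\qquad \mu_1(A\neq\emptyset)=1,\qquad \mu_0(A\supseteq S)=\mu_1(A\supseteq S)\ \text{ whenever }|S|\le t. \tag{1}$$

Light instances use $\mu=\mu_0$, and heavy instances use $\mu=\mu_1$.

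**The orders.** Call the first $D/2$ children of each node *left* children. Draw a uniform labeling $Z$, and a set $A_w\sim\mu$ for every left child $w$. For each internal node $v$ and each $j\in[m]$, form an order $c=(v,j)$ as follows.

(i) Its *forced set* $F_c$ consists of the first two children of $v$, and all left children $w$ of $v$ with $j\in A_w$.

(ii) For each child of $v$, the order tosses a coin with success probability $\eta$. It *takes* the child if the child is in $F_c$ or the coin succeeds. Let $L_c$ be the set of all leaves in the subtrees of the taken children.

(iii) The order draws its own noise labeling $\xi^c$. It has one item for each leaf of $L_c$, placed according to $Z+\xi^c$.

All these draws are independent. There are at most $hmD^h=\mathrm{poly}(k)$ items.

The coins ensure that a summary says little about a typical child. The noise barely moves the items, but it stops different orders from agreeing on which children to describe.

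### 5.2 A planar store for deterministic schemes

Set $T=16s^2$, $g=32Th^2$, and $D=g^2$. Each node of depth $i$ is assigned a square of side $D^{-i}$, starting with the unit square at the root. Divide the square of an internal node into $g\times g$ equal *cells*, one for each child. Center each child's square in its cell. The locations are the centers of the $D^h$ leaf squares, and we identify them with the leaves. The orders depend on the scheme and are chosen in Section 6.3.

## 6 THEORETICAL ANALYSIS

### 6.1 The upper bound

**FACT 6.1.** *Every item of $V_c$ is within distance $\tau(R_c)/s$ of $R_c$.*

PROOF. Suppose an item is at distance $\delta>0$ from $R_c$. Then $|R_c|=s$, and each representative was at distance at least $\delta$ from all earlier ones when it was chosen. Hence $\tau(R_c)\ge s\delta$. □

**LEMMA 6.2.** *The dispatcher's partition costs at most $(32\gamma+4J+44)\,\mathrm{OPT}$.*

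PROOF. Passing to representatives cannot increase the optimum, so $W\le4\,\mathrm{OPT}$. For each output part $Q$, we build a connected graph $H_Q$ that contains the locations of all its items.

First take the tours of the groups in $Q$, together with a spanning tree of the joins made in step (iii). A group $i$ of class $j<J$ has $\delta_j\le\gamma w_i$. There are at most $k$ groups of class $J$, and $\delta_J\le W/k$. So over all parts, these tours and joins have length at most $W+4(\gamma+1)W$. They connect all representatives of each part.

Next we attach the remaining items. View the tours of an optimal solution as cyclic sequences of items, and let the *charge* of an item be the distance to its successor. The charges sum to OPT. For a part $Q$ of class $j$, let $N_Q$ be the set of items, from any order, within distance $2\delta_j$ of a representative of $Q$. By step (iii), the sets $N_Q$ for different parts of one class are disjoint. By Fact 6.1, every item of $Q$ is within $\delta_j$ of a representative of $Q$.

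Consider an optimal tour that contains an item of $Q$. If the tour lies entirely in $N_Q$, add it to $H_Q$. It contains a whole order of $Q$, and hence a representative, so $H_Q$ stays connected.

Otherwise, consider each maximal run of consecutive items in $N_Q$ that contains an item $x$ of $Q$. Add the run to $H_Q$, with an edge of length at most $\delta_j$ from $x$ to a representative. The first item after the run is outside $N_Q$, so it is more than $\delta_j$ from $x$. The charges of the run therefore sum to at least $\delta_j$.

In total, we add at most twice the charge of $N_Q$ to $H_Q$. This is at most $2\,\mathrm{OPT}$ per class. Doubling and shortcutting the graphs $H_Q$ gives tours of total length at most $2\big((4\gamma+5)W+2(J+1)\mathrm{OPT}\big)$. □

For both choices of $\gamma$ we have $(\gamma s)^2\ge s\log k$, so $J\le2\Lambda$. If $\gamma>1$, then $s<\log k$, so $\Lambda\ge\log k/(2\log\log k)$ and $\gamma=O(\Lambda)$. This proves Theorem 4.1.

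### 6.2 The lower bound for randomized schemes

We use the parameters of Section 5.1. The first lemma is the construction of [3, 13], and we include its proof for completeness.

**LEMMA 6.3.** *There are distributions $\mu_0,\mu_1$ satisfying (1).*

PROOF. Let $G=\{0,1\}\cup\{Bi^2:1\le i\le t\}$. For $x\in G$, put $\omega(x)=\prod_{x'\in G\setminus\{x\}}(x-x')^{-1}$. Since $|G|=t+2$, Lagrange interpolation gives

$$\sum_{x\in G}\omega(x)p(x)=0\quad\text{for every polynomial $p$ of degree at most }t. \tag{2}$$

The numbers $\omega(0)$ and $\omega(1)$ have opposite signs. Moreover,

$$\frac{|\omega(Bi^2)|}{|\omega(0)|}=\frac{2\,(t!)^2}{(Bi^2-1)\,(t-i)!\,(t+i)!}\le\frac4{Bi^2},$$

and these ratios sum to less than $7/B$.

Let $G_0$ contain the points where $\omega$ has the sign of $\omega(0)$, and let $G_1=G\setminus G_0$. By (2) with $p=1$, the two sets have the same total $|\omega|$. To sample from $\mu_b$, draw $x\in G_b$ with probability proportional to $|\omega(x)|$, and then draw a uniform $x$-subset of $[m]$.

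The first two properties in (1) follow because $1\notin G_0$ and $0\notin G_1$. Given $x$, the probability of containing $S$ is a polynomial in $x$ of degree $|S|$. So the third property follows from (2). □

We next show that the two kinds of instances produce almost the same summaries. The first step is that the noise leaves almost no correlation with $Z$.

**FACT 6.4.** *Let $f$ map labelings to $[0,1]$. For uniform $Z$, the random variable $\mathbb E_\xi f(Z+\xi)$ has mean $\mathbb Ef(Z)$ and variance at most $q^{-2}$.*

PROOF. The characters of $M$ are $\chi_K(Y)=\exp(2\pi\mathrm i\langle K,Y\rangle/q)$ for $K\in M$. For $K\ne0$,

$$\mathbb E_{a,b}\,\chi_K(ab^{\mathsf T})=\Pr_b[Kb=0]=q^{-\operatorname{rank}K}\le1/q .$$

So averaging over $\xi$ preserves the constant Fourier coefficient of $f$, and multiplies every other coefficient by a number in $[0,1/q]$. Now apply Parseval's identity. □

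Fix a randomized scheme and, for now, its shared random string. Let $c=(v,j)$ be an order, and let $F$ be a set of children of $v$ that contains the first two. Write $P_c(F,y)$ for the distribution of the summary of $c$, over its coins, when its forced set is $F$ and its items are placed according to $y$. Given $Z$, put

$$\bar P_c(F)=\mathbb E_\xi P_c(F,Z+\xi).$$

Let $\beta=3sh\log D$ and $\varepsilon=\sqrt{\beta/(\eta D)}$. Using $48Bh\le m$ and $\log D\le24sm$, we get $16m^3B\beta\le24s^2m^5\le D^{1/2}$. Equivalently,

$$4m\varepsilon\le D^{-1/4}. \tag{3}$$

Write TV for total variation distance. Call $Z$ *good* for the shared string if the following hold.

(a) $Z_u-Z_{u'}$ has rank $n$ for all distinct non-root nodes $u,u'$.

(b) $\mathrm{TV}\big(\bar P_c(F\cup\{w\}),\bar P_c(F)\big)\le2\varepsilon$ for every order $c=(v,j)$, every set $F$ of left children of $v$ containing the first two, and every child $w\notin F$ of $v$.

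**LEMMA 6.5.** *There is a prime $q=2^{O(D)}$ such that, for every scheme and every shared string, $Z$ is good with probability at least $0.99$.*

PROOF. A uniform matrix is singular with probability at most $\sum_{i\ge1}q^{-i}\le2/q$. There are at most $2D^h$ nodes, so (a) fails with probability at most $4D^{2h}/q$.

For (b), fix $c$ and $F$. For each child $w\notin F$, define

$$\sigma_w(y)=\mathrm{TV}\big(P_c(F\cup\{w\},y),\,P_c(F,y)\big).$$

For fixed $y$, the summary takes at most $(D^h+1)^s\cdot2^s\cdot D\le2^\beta$ values. The three factors count the representatives, the bits, and the order size. Since the coins are independent, their individual mutual informations with the summary sum to at most $\beta$.

Conditioned on the success of the coin of $w$, the summary has distribution $P_c(F\cup\{w\},y)$. By Pinsker's inequality, the mutual information of this coin with the summary is at least

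$$\eta\cdot\mathrm{KL}\big(P_c(F\cup\{w\},y)\,\big\|\,P_c(F,y)\big)\ge2\eta\,\sigma_w(y)^2 .$$

At least $D/2$ children lie outside $F$. Hence, for every $y$, the average of $\sigma_w(y)^2$ over $w\notin F$ is at most $\varepsilon^2$, and the average of $\sigma_w(y)$ is at most $\varepsilon$.

Now take two children $w,w'\notin F$. Let $y'$ be obtained from $y$ by exchanging the labels of corresponding nodes in their subtrees. This has the same effect on the order's multiset of locations as exchanging $w$ and $w'$ in the set of taken children. The coins are identically distributed, so $\sigma_w(y')=\sigma_{w'}(y)$. Thus, for uniform $y$, the mean of $\sigma_w(y)$ is the same for all $w\notin F$. It is therefore at most $\varepsilon$.

By convexity, the distance in (b) is at most $\mathbb E_\xi\sigma_w(Z+\xi)$. By Fact 6.4 and Chebyshev's inequality, this exceeds $2\varepsilon$ with probability at most $(q\varepsilon)^{-2}\le D/q^2$. There are at most $mD^{h+1}2^D=2^{O(D)}$ triples $(c,F,w)$. A union bound finishes the proof. □

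**LEMMA 6.6.** *Fix the shared string and a good $Z$. The lists of summaries of a light and a heavy instance are within total variation distance $0.01$.*

PROOF. Change the distribution of the sets $A_w$ from $\mu_0$ to $\mu_1$, one at a time. There are at most $D^h$ steps. Consider the step for a child $w$ of $v$, and condition on all the other sets. If $w$ is one of the first two children, then $A_w$ has no effect.

Otherwise, $A_w$ affects only the orders $(v,1),\dots,(v,m)$. All other summaries are independent of these orders and of $A_w$. Let $F_j$ be the forced set of $(v,j)$ with $w$ left out. Put

$$P_j=\bar P_{(v,j)}(F_j),\qquad \Delta_j=\bar P_{(v,j)}(F_j\cup\{w\})-P_j .$$

By (b), $\|\Delta_j\|_1\le4\varepsilon$. Given $A_w=A$, the $m$ summaries are independent, and their joint distribution is

$$\bigotimes_{j=1}^m\big(P_j+\mathbf 1[j\in A]\,\Delta_j\big)=\sum_{S\subseteq A}\ \bigotimes_{j\in S}\Delta_j\otimes\bigotimes_{j\notin S}P_j .$$

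After averaging over $A\sim\mu_b$, the term for $S$ has coefficient $\mu_b(A\supseteq S)$. By (1), the terms with $|S|\le t$ are the same for $b=0$ and $b=1$. By (3), the step therefore changes the distribution by at most

$$\frac12\sum_{i>t}\binom mi(4\varepsilon)^i\le(4m\varepsilon)^{t+1}\le D^{-2h}$$

in total variation. The sum over all steps is at most $D^{-h}\le0.01$. □

It remains to show that the two kinds of instances need different partitions. For a partition $\mathcal P$, let

$$\Phi(\mathcal P)=\sum_{Q\in\mathcal P}\varphi\Big(\bigcup_{c\in Q}L_c\Big).$$

**FACT 6.7.** *If (a) holds, then $|\mathrm{cost}(\mathcal P)-\Phi(\mathcal P)|\le1/B$ for every $\mathcal P$.*

PROOF. Suppose first that all items are placed according to $Z$. By (a), two leaves whose lowest common ancestor has depth $i$ are at distance $\sum_{i<j\le h}D^{-j}$. This is the tree metric in which the edge above $u$ has length $D^{-|u|}/2$. A shortest tour of a leaf set $Y$ traverses each edge of the subtree spanned by $Y$ twice, so it has length $\varphi(Y)$.

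The noise moves each item by at most $1/n$. This changes the total length of any collection of tours by at most $2hmD^h/n=1/B$. □

Call a leaf *linked* by $\mathcal P$ if some part contains orders attached to two different ancestors of that leaf. Call $\mathcal P$ *separated* if it links at most a quarter of the leaves. This property depends only on how the indices $(v,j)$ are partitioned.

**LEMMA 6.8.** *If $\Phi(\mathcal P)\le1/4$, then $\mathcal P$ is separated. In a heavy instance, every separated partition has $\Phi(\mathcal P)\ge h(h+1)/8$.*

PROOF. Let $N(u)$ be the number of parts whose leaf set is split by $u$. Let $u_0,\dots,u_h$ be the path to a uniformly random leaf. Then

$$\Phi(\mathcal P)=\mathbb E\sum_{i=1}^hN(u_i).$$

Suppose a part contains orders at $u_j$ and $u_i$, where $j<i$. The order at $u_i$ has a leaf below $u_i$, and the order at $u_j$ has leaves below two different children of $u_j$. So $N(u_i)\ge1$. The fraction of linked leaves is therefore at most $\Phi(\mathcal P)$, which proves the first claim.

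Now consider a heavy instance. Let $1\le j\le i\le h$, and suppose $u_j$ is a left child. Since $A_{u_j}\ne\emptyset$, some order at $u_{j-1}$ takes $u_j$. This order has all the leaves in the subtree of $u_i$, and also leaves under another child of $u_{j-1}$. So $u_i$ splits the leaf set of its part. If the leaf $u_h$ is not linked, then different values of $j$ give different parts. Hence, for separated $\mathcal P$,

$$\Phi(\mathcal P)\ge\sum_{1\le j\le i\le h}\Pr[u_j\text{ is left and }u_h\text{ is not linked}]\ge\frac{h(h+1)}2\Big(\frac12-\frac14\Big).\qquad\square$$

**LEMMA 6.9.** *With probability at least $0.9$, a light instance has a feasible partition with $\Phi\le90h^2/B$.*

PROOF. Give each internal node $v$ its own picker. A child of $v$ other than the first two is taken by some order at $v$ with probability at most $7/B+m\eta=8/B$. So the expected number of taken children is at most $8D/B+2\le9D/B$.

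Every node that splits this picker's leaf set lies in the subtree of a taken child. Each such subtree contributes at most $hD^{-|v|-1}$ to $\varphi$. Summing over $v$ gives $\mathbb E\,\Phi\le9h^2/B$. Apply Markov's inequality. □

PROOF OF THEOREM 5.1. Suppose a scheme has loss at most $\alpha<h/8$. Run it on a random light instance. With probability at least $2/3-0.01-0.1$, the scheme meets its guarantee, $Z$ is good, and the event of Lemma 6.9 holds. In that case Fact 6.7 gives $\mathrm{OPT}\le91h^2/B$, so the output satisfies

$$\Phi(\mathcal P)\le\alpha\cdot\mathrm{OPT}+1/B\le92h^3/B<1/4 .$$

By Lemma 6.8, the output is separated.

The output is a function of the shared string and the summaries. So by Lemma 6.6, on a random heavy instance, $Z$ is good and the output is separated with probability at least $2/3-0.12>1/2$. In that case the output costs at least $h(h+1)/8-1/B$, by Lemma 6.8 and Fact 6.7. A single picker can serve all orders at cost at most $h+1/B$. The ratio of these two quantities is at least $h/8>\alpha$.

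The instance was drawn independently of the shared string. So there is a fixed instance on which the scheme fails with probability more than $1/2$, a contradiction. □

### 6.3 The lower bound in the plane

We now use the parameters of Section 5.2, and fix a deterministic scheme.

**FACT 6.10.** *Every set $Y$ of locations satisfies $\frac g4\varphi(Y)\le\tau(Y)\le2gh$.*

PROOF. The *moat* of a non-root node $u$ is the interior of its cell minus its square. The moats are pairwise disjoint, and the moat of $u$ has width $(g-1)D^{-|u|}/2\ge gD^{-|u|}/4$. A tour of $Y$ crosses the moat of every node that splits $Y$. This gives the lower bound.

For the upper bound, consider an internal node $v$. Connect the centers of its $D$ cells by a grid path, and connect the center of its square to the nearest of them. This uses $D$ edges, each of length at most $D^{-|v|}/g$. Over all $v$, we obtain a connected graph of length at most $gh$ that contains every location. Double it and shortcut. □

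**LEMMA 6.11.** *For every nonempty set $Y$ of locations, there is a summary such that the $T$-item orders within $Y$ having this summary together cover more than half of $Y$.*

PROOF. Suppose not. Let $r=|Y|$, and count the $r^T$ sequences of $T$ locations in $Y$ according to their summaries. At most $2^sr^j$ summaries have $j$ representatives. Each arises from at most $T^j(r/2)^{T-j}$ sequences: choose the positions of the representatives, and then fill the other positions from a set of at most $r/2$ locations. Thus

$$1\le2^{s-T}\sum_{j=0}^s(2T)^j\le2^{s+1-T}(2T)^s .$$

This is false for $T=16s^2$. □

PROOF OF THEOREM 5.2. We show that the loss is at least $(h-1)/64$. We may assume that it is at most $h$.

For each internal node $v$, apply Lemma 6.11 to the leaves below $v$. Let $O_v$ be one of the orders with the resulting summary, and let $U_v$ be the set of leaves covered by all of them.

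The light instance has $kD^h$ copies of each $O_v$. Since $\tau(O_v)\le2TD^{-|v|}$, using one picker per node shows that $\mathrm{OPT}\le2Th$. So the scheme's partition $\mathcal P$ costs at most $2Th^2=g/16$. Let $p(v)$ be a picker who receives at least $D^h$ of the copies of $O_v$.

Call an internal non-root node $u$ *isolated* if it splits no picker's set of locations in this solution, and no proper ancestor $v$ has $O_v$ entirely below $u$. At depth $i$, the first condition excludes at most $D^i/4$ nodes, by Fact 6.10. The second excludes at most $\sum_{j<i}D^j\le D^i/4$ nodes. So at least half the nodes at each depth $1,\dots,h-1$ are isolated.

If $u$ is isolated and $v$ is a proper ancestor of $u$, then $p(u)\ne p(v)$, since otherwise $u$ would split that picker's set. Hence isolated nodes with the same picker have disjoint subtrees.

To form the heavy instance, replace $D^h$ of the copies of $O_v$ held by $p(v)$ with orders that have the same summary and together cover $U_v$. Do this for every $v$. The list of summaries is unchanged, so the dispatcher again outputs $\mathcal P$.

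Let $u$ be an isolated node of depth $i$. The set $U_u$ contains more than half of the leaves below $u$. So at each depth $j>i$, more than half of the descendants of $u$ have a leaf of $U_u$ in their subtree, and none has all of $U_u$. These descendants split the new location set of $p(u)$, and contribute at least $(h-i)D^{-i}/2$ to its $\varphi$-value. By the disjointness above, no contribution is counted twice. Fact 6.10 now gives

$$\mathrm{cost}(\mathcal P)\ge\frac g4\sum_{i=1}^{h-1}\frac{D^i}2\cdot\frac{(h-i)D^{-i}}2=\frac{gh(h-1)}{32}.$$

A single picker can serve the heavy instance at cost at most $2gh$. So the loss is at least $(h-1)/64$. □

## 7 CONCLUSIONS

We determined, up to constant factors, the worst-case price of partitioning orders from $s$ separately chosen items per order. In general metrics, a constant-factor guarantee such as that of [7] requires polynomially many items in $k$, and $k$ items per order always suffice.

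Our randomized lower bound uses a very large store, and it requires the representatives to be items of the order. It does not cover summaries long enough to name arbitrary locations of that store. We leave open the best trade-off for randomized summaries in stores with only polynomially many locations.
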